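\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{How Many Moments Determine the Retrieval Time\\ in the DNA Coverage Depth Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In DNA data storage, many linear codes need the same expected number of reads to retrieve an information strand, and higher moments have been proposed as a way to tell them apart. We ask how many moments it takes to determine the distribution of the number of reads, under uniform and noiseless sampling. For codes of length $n$, we prove that the answer is $(1+o(1))\,n/\log_2 n$. The upper bound holds over every finite field. The matching lower bound holds over sufficiently large fields of odd order. For even $n$ it is attained by two recovery balanced codes whose moments agree at all coordinates simultaneously. Over each fixed field we show that the answer still has order $n/\log n$, and that this many moments are needed even for binary self-dual codes.
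\end{abstract}

\section{Introduction}

A DNA storage system keeps its data in an unordered pool of strands, from which a sequencer reads at random. The cost of retrieving a piece of data is therefore a random variable. The \emph{random access coverage depth problem}~\cite{BSGY} models it as follows. A rank $k$ matrix $G\in\F_q^{k\times n}$ encodes $k$ information strands into $n$ strands. Each read returns a uniformly random column of $G$, independently of the other reads. The \emph{retrieval time} $\tau_i(G)$ is the number of reads after which the returned columns first have the standard basis vector $e_i$ in their span.

Most work on this model concerns formulas, bounds and constructions for the expectation of $\tau_i(G)$; see~\cite{GBRY,GMZ,WY,HBY,BEG,CK}. The expectation cannot separate the \emph{recovery balanced} codes of~\cite{GBRY}, since it equals $k$ for all of them under systematic encoding. This class includes the MDS, Hamming and simplex codes, and was recently shown to be closed under duality~\cite{BLMS}. Bodur, Lia, L\'opez, Ludhani, Ravagnani and Seccia~\cite{Bodur} therefore turned to higher moments. They showed that the numbers of recovery sets of each size determine all moments and the mass function of $\tau_i(G)$. In their examples, the second moment already separates codes with equal expectation.

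This raises the converse question: \emph{how many moments must agree before two retrieval times are forced to have the same distribution?} For length $n$, a Vandermonde argument shows that $n-1$ moments suffice. To our knowledge the question has not been considered before, and neither a better upper bound nor an unbounded lower bound is in the literature. We determine the answer asymptotically.

The paper proceeds as follows. In Section~\ref{sec:upper} we prove that the first $(1+o(1))\,n/\log_2n$ moments determine the distribution, over any finite field. The saving over linear algebra is arithmetic: equal moments force certain integers to be divisible by numbers larger than themselves. Section~\ref{sec:tools} collects tools for building recovery balanced codes.

In Section~\ref{sec:large} we show that the bound is sharp, including its constant. For large even $n$ and sufficiently large odd $q$, we construct two recovery balanced codes of rate $1/2$ whose distributions differ, although the first $(1-o(1))\,n/\log_2n$ moments agree at every coordinate.

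In Section~\ref{sec:fixed} we prove a lower bound of order $n/\log n$ over every fixed field, for a single coordinate and with a small constant. These codes are again recovery balanced, and they are self-dual when $q$ is even. Section~\ref{sec:comp} gives a small example.

\section{Moments that determine the distribution}\label{sec:upper}

We write $[n]=\{1,\dots,n\}$, and logarithms are in base $2$. Matrices have full row rank, and $G^j$ is the $j$-th column of $G$. The goal of this section is the following result.

\begin{theorem}\label{thm:upper}
Let $\varepsilon>0$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $G$ and $G'$ have $n$ columns, with arbitrary dimensions and over arbitrary finite fields. If $\tau_i(G)$ and $\tau_{i'}(G')$ have the same first $\lceil(1+\varepsilon)n/\log n\rceil$ moments, then they have the same distribution.
\end{theorem}

As in~\cite{GBRY,Bodur}, let $\alpha_i(G,s)$ count the $s$-subsets of $[n]$ whose columns have $e_i$ in their span. The \emph{failure polynomial} of $\tau_i(G)$ is
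\begin{equation}\label{eq:F}
F(y)=\sum_{s=0}^{n-1}\left(\binom ns-\alpha_i(G,s)\right)(1-y)^sy^{n-s}.
\end{equation}
It is the probability that $e_i$ is not recovered when each column is missing independently with probability $y$. For any polynomial $F=\sum_{j=1}^nc_jy^j$ we put
\[
Z_m(F)=\sum_{j=1}^n c_j\,j^{-m}.
\]
The next lemma is a standard inclusion--exclusion computation. Related formulas appear in~\cite{WY,CK}, and in reliability theory~\cite{Marichal}.

\begin{lemma}\label{lem:mom}
Let $\tau=\tau_i(G)$ have failure polynomial $F=\sum_{j=1}^nc_jy^j$. For $r\ge0$ and $m\ge1$,
\[
\PP[\tau>r]=\sum_{j=1}^nc_j\left(1-\frac jn\right)^r,\qquad \E\binom{\tau+m-1}{m}=n^mZ_m(F).
\]
Thus, for a given $n$, two retrieval times have the same distribution if and only if their failure polynomials coincide. They have the same first $p$ moments if and only if the values $Z_1,\dots,Z_p$ coincide.
\end{lemma}

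\begin{proof}
Let $Y_j$ be the indicator that column $j$ is missing. The indicator of failure is a multilinear polynomial in the $Y_j$ without constant term. The monomial $\prod_{j\in J}Y_j$ has expectation $y^{|J|}$ in the model defining $F$, and $(1-|J|/n)^r$ after $r$ reads. This gives the first formula. The second follows from
\[
\binom{\tau+m-1}{m}=\sum_{r<\tau}\binom{r+m-1}{m-1},\qquad \sum_{r\ge0}\binom{r+m-1}{m-1}z^r=(1-z)^{-m}.
\]
Finally, the $n$ sequences $((1-j/n)^r)_{r\ge0}$ are linearly independent, and $\binom{\tau+m-1}{m}$ has degree $m$ in $\tau$.
\end{proof}

The arithmetic input is the following. We denote the $\ell$-adic valuation by $v_\ell$.

\begin{lemma}\label{lem:div}
Let $d=\sum_{j=1}^nd_jy^j\in\Z[y]$ satisfy $Z_1(d)=\dots=Z_p(d)=0$. If a prime $\ell\ge n/p$ divides $j\in[n]$, then
\[
v_\ell(d_j)\ge p\,v_\ell(j)-\frac{n}{\ell-1}.
\]
\end{lemma}

\begin{proof}
Let $I$ be the set of multiples of $\ell$ in $[n]\setminus\{j\}$, so that $|I|<p$. The polynomial $\phi(X)=X^{p-|I|}\prod_{i\in I}(1-iX)$ has degree $p$ and no constant term. Hence $\sum_id_i\phi(1/i)=0$. The terms with $i\in I$ vanish, and those with $\ell\nmid i$ are $\ell$-adic integers. So the remaining term $d_jj^{-p}\prod_{i\in I}(j-i)$ is an $\ell$-adic integer too. The product over $I$ divides $(j-1)!\,(n-j)!$, whose valuation is at most $n/(\ell-1)$.
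\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p=\lceil(1+\varepsilon)n/\log n\rceil$, and let $d=\sum_jd_jy^j$ be the difference of the two failure polynomials. We have $Z_1(d)=\dots=Z_p(d)=0$, and we must show that $d=0$.

Choose $0<\eta<1$ with $\kappa=(1-\eta)^2(1+\varepsilon)>1$, and let $z=\lceil\eta^{-1}\log n\rceil$. Write each $j\in[n]$ as $j'j''$, where the prime factors of $j'$ are at most $z$ and those of $j''$ exceed $z$. For a prime $\ell>z$ we have $n/(\ell-1)\le\eta p$. By Lemma~\ref{lem:div}, either $d_j=0$ or $|d_j|\ge(j'')^{(1-\eta)p}$. With $B=\{j\in[n]:j''<n^{1-\eta}\}$, this gives
\begin{equation}\label{eq:gap}
d_j=0\quad\text{or}\quad|d_j|\ge2^{\kappa n}\qquad\text{for all } j\notin B.
\end{equation}
There are $o(\log n)$ primes up to $z$, so the number of possible values of $j'$ is at most
\[
\sum_{j'}(n/j')^{\eta/2}\le n^{\eta/2}\prod_{\ell\le z}\bigl(1-\ell^{-\eta/2}\bigr)^{-1}=n^{\eta/2+o(1)}.
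\]
Therefore $|B|\le n^{1-\eta/3}$ for large $n$.

We now remove the indices in $B$ with the operator $\vartheta=y\,\frac{d}{dy}$. For $P=\sum_{t=0}^nb_ty^t(1-y)^{n-t}$, put $\|P\|=\sum_t|b_t|$. By~\eqref{eq:F}, $\|d\|\le2^n$. The identity
\[
\vartheta\bigl(y^t(1-y)^{n-t}\bigr)=t\,y^t(1-y)^{n-t}-(n-t)\,y^{t+1}(1-y)^{n-t-1}
\]
gives $\|\vartheta P\|\le n\|P\|$. Hence the polynomial
\[
P=\prod_{i\in B}(\vartheta-i)\,d=\sum_{j\notin B}d_j\prod_{i\in B}(j-i)\,y^j
\]
satisfies $\|P\|\le2^n(2n)^{|B|}=2^{n+o(n)}$. If $P\ne0$, its nonzero coefficient of lowest degree equals its first nonzero $b_t$, and so has absolute value at most $2^{n+o(n)}$. This contradicts~\eqref{eq:gap}.

Thus $d_j=0$ for all $j\notin B$. Since $|B|\le p$ and the matrix $(j^{-m})_{1\le m\le|B|,\,j\in B}$ is invertible, we conclude that $d=0$.
\end{proof}

\section{Building recovery balanced codes}\label{sec:tools}

Let $C$ be an $[n,k]_q$ code with generator matrix $G$. A set $T$ of coordinates \emph{recovers} $j$ if $G^j$ is in the span of the columns indexed by $T$. Equivalently, every codeword vanishing on $T$ vanishes at $j$. Let $\tilde\tau_j(C)$ be the number of reads needed to recover $j$. If $G^j\ne0$, this is the retrieval time of an information strand for a suitable systematic generator matrix. The code is \emph{recovery balanced} if $\E[\tilde\tau_j(C)]$ does not depend on $j$. By~\cite[Theorem~1]{GBRY}, every $[n,k]_q$ code satisfies
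\begin{equation}\label{eq:sum}
\sum_{j=1}^n\E[\tilde\tau_j(C)]=kn.
\end{equation}

Include each coordinate $v$ in a random set $T$ independently with probability $x_v$. Let $\rho(C;\bx)$ be the expected rank of the columns in $T$, and let $h_j(C;\bx)$ be the probability that $T\setminus\{j\}$ recovers $j$. We write $h_j(C;x)$ when all the $x_v$ equal $x$. The definitions give the following identities, the first of which is familiar from EXIT analysis~\cite{AKB}:
\begin{equation}\label{eq:exit}
\frac{\partial\rho}{\partial x_j}(C;\bx)=1-h_j(C;\bx),\qquad F(y)=y\bigl(1-h_j(C;1-y)\bigr).
\end{equation}
Here $F$ is the failure polynomial of $\tilde\tau_j(C)$.

Following matroid terminology, we call $C$ \emph{identically self-dual} if, for every $j$ and every partition of the other coordinates into two possibly empty parts, exactly one part recovers $j$. This is equivalent to
\begin{equation}\label{eq:isd}
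h_j(C;\bx)+h_j(C;\one-\bx)=1\qquad\text{for all }j.
\end{equation}
By Lemma~\ref{lem:mom} and~\eqref{eq:exit}, such a code has $\E[\tilde\tau_j(C)]=n\int_0^1(1-h_j(C;x))\,dx=n/2$. It is therefore recovery balanced, of dimension $n/2$; compare~\cite[Theorem~1]{BLMS}.

Suppose that $C$ equals its dual for a form $\sum_v\pm a_vb_v$. Then $T\not\ni j$ recovers $j$ if and only if some codeword is nonzero at $j$ and supported in $T\cup\{j\}$. This says precisely that the complementary part does not recover $j$, so $C$ is identically self-dual.

We combine codes by the matroid $2$-sum~\cite{Oxley}. Let $H$ be a code with a marked coordinate $0$. To \emph{substitute} $H$ at a coordinate $t$ of $C$, take all pairs $(c,c')\in C\times H$ with $c_t=c'_0$, and delete the coordinates $t$ and $0$.

\begin{lemma}\label{lem:sub}
For a coordinate $j\ne t$ of $C$, the polynomial $h_j$ of the new code is obtained from that of $C$ by setting $x_t=h_0(H;\bx)$. The same holds with the roles of $(C,t)$ and $(H,0)$ exchanged. If $C$ and $H$ are identically self-dual, so is the new code. If $q$ is even and both are self-dual, so is the new code.
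\end{lemma}

\begin{proof}
Let $T$ be a set of unmarked coordinates of $H$. A word $c\in C$ extends to a pair vanishing on $T$ if and only if $c_t=0$ or $T$ does not recover $0$ in $H$. So, for the coordinates of $C$, reading $T$ amounts to reading $t$ if $T$ recovers $0$, and to reading nothing otherwise. This proves the formulas, which preserve~\eqref{eq:isd}. In the last case the new code has rate $1/2$. It is self-orthogonal because the two deleted coordinates contribute equal terms to every inner product.
\end{proof}

We will substitute the following two codes. Here $\Z_\ell$ is the ring of $\ell$-adic integers.

\begin{lemma}\label{lem:gadget}
Over every $\F_q$ there are identically self-dual codes $H_f$ and $H_g$, of lengths at most $8$ and $32$ and self-dual for even $q$, with the following property. For $f(x)=h_0(H_f;x)$ and $g(x)=h_0(H_g;x)$, there are a prime $\ell$ and $\theta\in\Z_\ell$ such that
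\[
f(\theta)=0,\qquad 1-g(\theta)\in\ell\Z_\ell\setminus\{0\}.
\]
For odd $q$ the lengths are $4$ and $6$, with $f=3x^2-2x^3$ and $g=x^2+2x(1-x)f$.
\end{lemma}

\begin{proof}
For odd $q$, let $H_f$ be a $[4,2]$ MDS code. Obtain $H_g$ by substituting $H_f$ at one unmarked coordinate of $H_f$. Take $\ell=5$ and $\theta=3/2$, so that $1-g(\theta)=-5/4$.

For even $q$, let $H_f$ be the $\F_q$-span of the extended binary Hamming code of length $8$. The minimal sets of unmarked coordinates recovering $0$ are the lines of a Fano plane. Hence $f=x^3\phi(x)$, with $\phi=7-21x^2+21x^3-6x^4$. Obtain $H_g$ by substituting $H_f$ at the four points off one line. Then $g(\theta)=\theta^3$ at every root $\theta$ of $f$. Since $\phi(5)=-31\cdot53$ and $\phi'(5)\equiv8\pmod{31}$, Hensel's lemma gives a root $\theta\in\Z_{31}$ of $\phi$ with $\theta\equiv5$. We have $\theta^3\equiv1\pmod{31}$. Moreover $\theta^3\ne1$, because the quartic $\phi$ is irreducible over $\mathbb{Q}$ by Eisenstein's criterion at $7$.
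\end{proof}

Both lower bounds use the pigeonhole principle, as in the classical treatment of the Prouhet--Tarry--Escott problem~\cite[Chapter~XXI]{HW}. The next lemma counts the boxes. Let $\|Q\|_1$ be the sum of the absolute values of the coefficients of $Q$.

\begin{lemma}\label{lem:count}
Fix integers $u\ge1$ and $v,D\ge0$ with $u+v+D\le n$. Consider the polynomials $F=y^u(1-y)^vQ$ with $Q\in\Z[y]$, $\deg Q\le D$ and $\|Q\|_1\le W$. The vector $(Z_1(F),\dots,Z_p(F))$ takes at most $(2W(n+1)^D+1)^p$ values.
\end{lemma}

\begin{proof}
For $|s|<1$, the beta integral gives
\[
\sum_{m\ge1}Z_m(F)(-s)^{m-1}=\int_0^1F(y)y^{s-1}dy=\sum_{r=0}^D\frac{v!\,Q_r}{\prod_{j=u+r}^{u+r+v}(j+s)}=\frac{v!\,N(s)}{\prod_{j=u}^{u+v+D}(j+s)}.
\]
Here $N\in\Z[s]$ is the sum over $r$ of $Q_r$ times a product of $D$ factors $j+s$ with $j\in[n]$. Thus $\|N\|_1\le W(n+1)^D$. The $p$ lowest coefficients of $N$ determine the vector.
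\end{proof}

\section{Codes from subset sums}\label{sec:large}

In this section we show that the constant in Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:large}
Let $0<\varepsilon<1$. For every sufficiently large even $n$ and every odd prime power $q\ge q_0(n,\varepsilon)$, there are recovery balanced $[n,n/2]_q$ codes $C$ and $C'$ such that:
\begin{enumerate}
\item for every $j\in[n]$, the variables $\tilde\tau_j(C)$ and $\tilde\tau_j(C')$ have the same first $\lfloor(1-\varepsilon)n/\log n\rfloor$ moments;
\item $\tilde\tau_1(C)$ and $\tilde\tau_1(C')$ have different distributions, and the two lists of $n$ distributions differ even up to reordering.
\end{enumerate}
\end{theorem}

The idea is to prescribe many counts of recovery sets, each over a range of almost $2^n$ values, through a single subset sum equation.

Fix an even $b\ge4$, and consider the sums of the $(b/2)$-subsets of $[b]$. The least sum $\sigma_0$ is attained once. Let $\sigma_1$ be a most frequent sum, attained $\gamma$ times, and put $\Gamma=\gamma+2$. Then $2^b/(b+1)^3\le\Gamma\le2^b$. Set
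\[
L=\left\lfloor\frac n{b+9}\right\rfloor,\qquad w=\left\lceil\frac n{\sqrt{\log n}}\right\rceil,\qquad K=\frac n2-w-3.
\]
We choose $b$ so that $L\log\Gamma\ge(1-\varepsilon/2)n$ for all large $n$. Let $\Pi$ be the set of the $2w+2$ vectors $(\pi_0,\dots,\pi_w)\in\{0,1\}^{w+1}$ with $\pi_1\ge\dots\ge\pi_w$. For integers $a_v$ and signs $\chi_v$, we write $a(S)=\sum_{v\in S}a_v$ and $\chi(S)=\prod_{v\in S}\chi_v$.

\begin{lemma}\label{lem:subset}
Let $n$ be even and large in terms of $b$, and let $0\le\nu_\pi^+,\nu_\pi^-<\Gamma^L$ be integers, for $\pi\in\Pi$. There is a set $R$ of size $2K$, containing distinct elements $o,d_0,d_0',\dots,d_w,d_w'$, with distinct positive integers $a_v$ and signs $\chi_v$ for $v\in R$, such that $a(R)=2t$ is even, $\chi(R)=1$, and the family
\[
\mathcal S=\{S\subseteq R: o\in S,\ |S|=K,\ a(S)=t\}
\]
has the following properties. Each $S\in\mathcal S$ contains exactly one of $d_j,d_j'$ for every $j$. The vector $\pi(S)$ indicating which $d_j$ lie in $S$ belongs to $\Pi$. Finally,
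\[
\sum_{S\in\mathcal S:\ \pi(S)=\pi}\chi(S)=(\Gamma-1)(\nu_\pi^+-\nu_\pi^-)\qquad\text{for all }\pi\in\Pi.
\]
\end{lemma}

\begin{proof}
Below, $0\le l<L$, $c\in\{0,1,2\}$, $e\in[b]$, $0\le j\le w$, $\pi\in\Pi$ and $i\in\{\pm1,\dots,\pm\Gamma\}$. Let $\Lambda_{\pi,i}$ be the set of positions $l$ at which the base $\Gamma$ digit of $\nu_\pi^{\operatorname{sign}(i)}$ is at least $|i|$. Put $T_{\pi,i}=\sum_{l\in\Lambda_{\pi,i}}2\cdot3^l$. Consider the following system in the $0/1$ unknowns $u_{l,c}$, $u'_{l,c}$, $z_{l,e}$, $s_{\pi,i}$, $r_i$, $d_j$, $d_j'$:
\begin{gather}
\sum_cu_{l,c}=1,\quad\sum_cu'_{l,c}=1,\quad\sum_ez_{l,e}=\frac b2,\quad\sum_{\pi,i}s_{\pi,i}=1,\quad d_j+d_j'=1,\label{eq:a}\\
r_i=\sum_\pi s_{\pi,i},\qquad d_j=\sum_{\pi,i}\pi_js_{\pi,i},\label{eq:b}\\
\sum_ee\,z_{l,e}=\sigma_0+(\sigma_1-\sigma_0)u_{l,1},\label{eq:c}\\
\sum_{l,c}c\,3^l(u_{l,c}+u'_{l,c})=\sum_{\pi,i}T_{\pi,i}\,s_{\pi,i}.\label{eq:d}
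\end{gather}

\textbf{Step 1: counting solutions.} Suppose that $s_{\pi,i}=1$. This determines all the unknowns $s,r,d,d'$, and $(d_j)_j=\pi$. The unknowns $u$ and $u'$ encode the ternary digits of two integers $U$ and $U'$, and~\eqref{eq:d} says that $U+U'=T_{\pi,i}$. By~\eqref{eq:c}, there are $1$, $\gamma$ or $1$ choices for $(z_{l,e})_e$ when the $l$-th digit of $U$ is $0$, $1$ or $2$, respectively.

The value $U=T_{\pi,i}$ gives one solution. If $U<T_{\pi,i}$, the highest position $l$ at which they differ lies in $\Lambda_{\pi,i}$. There $U$ has digit $0$ or $1$, and its lower digits are arbitrary. This gives $(1+\gamma)\Gamma^l$ solutions for each such $l$, and $1+(\Gamma-1)\sum_{l\in\Lambda_{\pi,i}}\Gamma^l$ in total. Summing over all $i$ of one sign gives
\begin{equation}\label{eq:solutions}
\Gamma+(\Gamma-1)\nu_\pi^{\pm}.
\end{equation}

\textbf{Step 2: passing to one equation.} All solutions have $L(b/2+2)+w+3$ ones and $L(b/2+4)+O_b(w)$ zeros. Both numbers are less than $K-1$ for large $n$. Add unknowns, each fixed to $0$ or $1$ by its own equation, so that all solutions have $K-1$ ones and $K$ zeros. At least two unknowns are added.

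Write the system as $M\mathbf z=\mathbf c$. The columns of $M$ are distinct. Indeed, each original unknown other than the $r_i$ occurs in exactly one equation of~\eqref{eq:a}. Two unknowns from the same such equation, or two of the $r_i$, are separated by~\eqref{eq:b}--\eqref{eq:d}. Each added unknown has its own equation.

Let $R$ consist of the unknowns and a new element $o$, with column $M_o=M\one-2\mathbf c$. This column has entry $\pm1$ in every added equation, so it differs from all the others. The columns indexed by $R$ sum to $2(M\one-\mathbf c)$. Those indexed by $\{o\}\cup\operatorname{supp}(\mathbf z)$ sum to $M\one-\mathbf c$ if and only if $M\mathbf z=\mathbf c$.

Choose an integer linear functional $\lambda$ that is injective on the finite set consisting of $M\one-\mathbf c$ and all subset sums of the columns. Put $a_v=\lambda(M_v)+A$, with an integer $A$ large enough to make these numbers positive. Then $a(R)$ is even, and $\mathcal S$ consists of the supports of the solutions, with $o$ adjoined. Let $\chi_v=-1$ exactly for the $\Gamma(2w+2)$ elements $s_{\pi,i}$ with $i<0$. Then $\chi(R)=1$, and~\eqref{eq:solutions} gives the last claim.
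\end{proof}

We next choose the integers $\nu_\pi^\pm$. Take $f$ and $g$ as in Lemma~\ref{lem:gadget} for odd $q$, and put $f_0=g$ and $f_1=\dots=f_w=f$. With $x=1-y$, define
\[
Q_\pi=\prod_{j:\,\pi_j=1}\frac{f_j(x)}x\prod_{j:\,\pi_j=0}\frac{f_j(y)}y\in\Z[y].
\]

\begin{lemma}\label{lem:collision}
Let $n$ be even and large, and let $p=\lfloor(1-\varepsilon)n/\log n\rfloor$. There are integers $0\le\nu_\pi^\pm<\Gamma^L$ such that
\[
\Phi=y^{K+1}(1-y)^K\sum_{\pi\in\Pi}(\nu_\pi^+-\nu_\pi^-)Q_\pi
\]
is nonzero and satisfies $Z_1(\Phi)=\dots=Z_p(\Phi)=0$.
\end{lemma}

\begin{proof}
We have $\deg Q_\pi=2w+4$ and $\|Q_\pi\|_1=2^{O(w)}$. Let $\nu$ range over $\{0,\dots,\Gamma^L-1\}^\Pi$. By Lemma~\ref{lem:count}, the polynomials $y^{K+1}(1-y)^K\sum_\pi\nu_\pi Q_\pi$ give at most
\[
2^{p(O(n)+(2w+4)\log(n+1))}=2^{2(1-\varepsilon+o(1))wn}
\]
vectors $(Z_1,\dots,Z_p)$, where we used $n=o(w\log n)$. There are at least $2^{2(1-\varepsilon/2)wn}$ choices of $\nu$, so two distinct choices $\nu^+,\nu^-$ give the same vector.

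It remains to show that the $Q_\pi$ are linearly independent. Up to a common factor, they are the rational functions $\xi^i$ and $\xi_0\xi^i$ for $0\le i\le w$, where
\[
\xi=\frac{y\,f(x)}{x\,f(y)},\qquad\xi_0=\frac{y\,g(x)}{x\,g(y)}.
\]
Since $\xi$ is not constant, a linear dependence would make $\xi_0$ a rational function of $\xi$. But $\xi$ vanishes at both $x=0$ and $x=3/2$, where $\xi_0$ takes the different values $0$ and $3/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Apply Lemma~\ref{lem:subset} to the integers of Lemma~\ref{lem:collision}. Let $q>6t+1$ be odd, and let $\zeta$ generate $\F_q^*$. For $|a|\le3t$, we have $\zeta^a=\pm1$ only if $a=0$. On the disjoint union $E=\{1,2\}\cup R$, define the distinct nonzero points
\[
\beta_1=\zeta^{-t},\qquad\beta_2=-\zeta^{-t},\qquad\beta_v=\chi_v\zeta^{a_v}\quad(v\in R).
\]
Put $k=K+1=|E|/2$. Let $C_0'$ be the code of evaluations at these points of the polynomials $\phi_0+\dots+\phi_kX^k$ with $\phi_0=(-1)^k\phi_k$. This is a twisted Reed--Solomon code~\cite{BPR}. Define $C_0$ in the same way, with $\beta_o$ replaced by $-\beta_o$.

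For $|T|\le k$, the polynomial $\prod_{v\in T}(X-\beta_v)$ satisfies the defining condition exactly when $|T|=k$ and $\prod_{v\in T}\beta_v=1$. Call such a set $T$ \emph{special}. In either code, $\rk(T)=k-1$ if $T$ is special, and $\rk(T)=\min(|T|,k)$ otherwise.

Since the $a_v$ are positive, a special set contains exactly one of $1$ and $2$. Its remaining elements form a $K$-set $S\subseteq R$ with $a(S)=t$. In $C_0'$, such an $S$ is completed by $1$ if $\chi(S)=1$ and by $2$ otherwise. In $C_0$ this rule is reversed exactly when $S\in\mathcal S$. Therefore
\begin{equation}\label{eq:diff}
\rho(C_0;\bx)-\rho(C_0';\bx)=(x_1-x_2)\Delta(\bx),\qquad\Delta(\bx)=\sum_{S\in\mathcal S}\chi(S)\prod_{v\in S}x_v\prod_{v\in R\setminus S}(1-x_v).
\end{equation}

The product of all evaluation points of $C_0$ is $1$. Its special sets are thus closed under complementation, and $\rk(E\setminus T)=\rk(T)+k-|T|$ for all $T$. If $T$ and $T'$ partition $E\setminus\{j\}$, then adding $j$ to each of them increases their ranks by a total of $2k-|T|-|T'|=1$. So $C_0$ is identically self-dual.

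Obtain $C$ and $C'$ from $C_0$ and $C_0'$ by substituting $H_g$ at $d_0$ and $H_f$ at $d_1,\dots,d_w$. Both have length $2K+2+4+2w=n$, and $C$ is identically self-dual. Let $\bx^*$ have entry $f_j(x)$ at $d_j$ and $x$ elsewhere. By Lemma~\ref{lem:sub}, $h_v(C;x)=h_v(C_0;\bx^*)$ for an unsubstituted coordinate $v$. For a coordinate inside the code substituted at $v$, the corresponding polynomial depends on $C_0$ only through $h_v(C_0;\bx^*)$. The same holds for $C'$.

Now differentiate~\eqref{eq:diff} at $\bx^*$ and use~\eqref{eq:exit}. Since $x_1^*=x_2^*$, all coordinates other than $1$ and $2$ have the same failure polynomial in $C$ and $C'$. At coordinates $1$ and $2$, the failure polynomials differ by
\[
\pm y\,\Delta(\bx^*)=\pm y\,(xy)^K\sum_{S\in\mathcal S}\chi(S)Q_{\pi(S)}=\pm(\Gamma-1)\Phi,
\]
where we used $1-f_j(x)=f_j(y)$. Lemmas~\ref{lem:mom} and~\ref{lem:collision} give Part~1 and the first claim of Part~2. In particular, all expectations in $C'$ equal $n/2$. So $C'$ is recovery balanced, and it has dimension $n/2$ by~\eqref{eq:sum}.

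Finally, exchange the coordinates $1$ and $2$ of $C_0'$. Its rule then differs from that of $C_0$ exactly on the sets $R\setminus S$ with $S\in\mathcal S$, and the difference in~\eqref{eq:diff} becomes $(x_2-x_1)\Delta(\one-\bx)$. The polynomial $\Delta(\one-\bx^*)$ is $\Delta(\bx^*)$ with $x$ replaced by $1-x$, so it is nonzero. Thus $\tilde\tau_1(C)$ also differs in distribution from $\tilde\tau_2(C')$, which proves the claim about reordering.
\end{proof}

\section{Codes over a fixed field}\label{sec:fixed}

The previous construction needs a large field. We now show that the order of growth is the same over all fields.

\begin{theorem}\label{thm:fixed}
For every sufficiently large even $n$ and every prime power $q$, there are recovery balanced $[n,n/2]_q$ codes $C$ and $C'$ such that $\tilde\tau_1(C)$ and $\tilde\tau_1(C')$ have the same first $\lfloor10^{-15}n/\log n\rfloor$ moments, but different distributions. For even $q$ both codes are self-dual.
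\end{theorem}

We have not optimized the constant. The plan is to construct $2^{\Omega(n^2)}$ codes with pairwise different distributions and then apply Lemma~\ref{lem:count}. We need two auxiliary codes.

\begin{lemma}\label{lem:good}
For every sufficiently large multiple $N$ of $8$ and every $q$, there is a code $\Lambda\le\F_q^N$ of minimum distance greater than $N/20$ that equals its dual for the form
\[
\langle a,b\rangle=\sum_{j\le N/2}a_jb_j-\sum_{j>N/2}a_jb_j.
\]
\end{lemma}

\begin{proof}
For $8\mid N$ there are binary self-dual codes of minimum distance at least $(0.11-o(1))N$; see~\cite{MST}. Extending scalars settles the case of even $q$.

For odd $q$, let $M=N/2$ and choose a uniformly random $V\le\F_q^M$ of dimension $M/2$. There are at most $2^{0.47M}q^{0.1M}$ nonzero vectors of weight at most $M/10$. Each lies in $V\cup V^\perp$ with probability at most $2q^{-M/2}$. Since $2^{0.47}<3^{0.4}$, for some $V$ none of them does. Take $\Lambda=\{(v+v',v-v'):v\in V,\ v'\in V^\perp\}$.
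\end{proof}

\begin{lemma}\label{lem:light}
For all $m\ge1$ and $q$, there are $u_1,\dots,u_m\in\F_q^{10^4m+1}$ such that $u_i$ has first entry $1$ and weight $10m+i$, and every linear combination with at least two nonzero coefficients has weight greater than $11m$.
\end{lemma}

\begin{proof}
We construct $0/1$ vectors of length $10^4m$ and weights $10m+i-1$ with the last property, and then prepend a $1$. Given the first $i-1$ vectors, choose the support $S$ of $u_i$ uniformly at random.

Let $z\ne0$ be in the span of the earlier vectors, with support $T$. By induction $|T|\ge10m$. If $u_i+z$ has weight at most $11m$, then $|S\triangle T|\le11m$, so $|T|\le22m$ and $|S\cap T|\ge4m$. For a given such $T$, the last event has probability at most $2^{22m}(11/10^4)^{4m}$.

The zero set of $z$ consists of all columns of a generator matrix lying in the span of at most $m$ of them. So there are at most $\sum_{j\le m}\binom{10^4m}{j}\le(10^4e)^m$ possible sets $T$. Since $2^{22}\cdot11^4\cdot10^{-12}e<1$, a suitable $S$ exists.
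\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $m=\lfloor n/(2\cdot10^7)\rfloor$ and $N=5\cdot10^5m$. Take $\Lambda$ and the $u_i$ from the two lemmas. Orthogonality refers to the form of Lemma~\ref{lem:good}.

\textbf{Step 1: a family of codes.} Pad $u_i$ with zeros to length $N/2$, and put $a_i=(u_i,u_i)$. Then $\langle a_i,a_j\rangle=0$ for all $i,j$. The support $S_i$ of $a_i$ contains $1$ and has size $w_i=20m+2i\le22m$.

The span $U$ of the $a_i$ is supported on at most $20002m$ coordinates, whereas $\Lambda$ has minimum distance greater than $25000m$. So the sum $P=\Lambda+U$ is direct, and the only words of $P$ of weight at most $22m$ are the multiples of the $a_i$. In particular, a set of size at most $22m$ contains at most one $S_i$.

The space $P^\perp=\Lambda\cap U^\perp$ has codimension $m$ in $\Lambda$. We can therefore choose $a_i^*\in\Lambda$ with $\langle a_i^*,a_j\rangle=\delta_{ij}$. For an upper unitriangular $m\times m$ matrix $A$ with entries in $\{0,1\}$, let $r_i=\sum_jA_{ij}a_j^*$. Let $C_A\le\F_q^N\times\F_q^N$ be spanned by $P^\perp\times P^\perp$ and the vectors
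\[
(a_i,\ r_i)\quad(i\in[m]),\qquad\Bigl(-\sum_iA_{ij}a_i^*,\ a_j\Bigr)\quad(j\in[m]).
\]
These $2m$ vectors are independent modulo $\Lambda\times\Lambda$, so $\dim C_A=N$. All generators are mutually orthogonal for the sum of the forms on the two factors. Hence $C_A$ equals its dual for that form.

\textbf{Step 2: recovery sets.} Let $I,J\subseteq[N]$, with $1\in I$ and $|I|\le22m$. Suppose that we read $I\setminus\{1\}$ in the first factor and the complement of $J$ in the second. Coordinate $1$ is recovered if and only if some $(c,c')\in C_A$ has $1\in\operatorname{supp}(c)\subseteq I$ and $c'|_J=0$.

Since $c\in P$, this requires $I$ to contain some $S_i$, and we may assume $c=a_i$. As $A$ is invertible, the words with $c=a_i$ are those with $c'\in r_i+P^\perp$. This coset contains a vector vanishing on $J$ if and only if $r_i$ is orthogonal to all words of $P$ supported in $J$. The condition depends only on the $i$-th row of $A$. When $|J|\le22m$, it fails exactly when $J\supseteq S_j$ for some $j$ with $A_{ij}=1$.

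Now let $A\ne A'$. Let $i$ be the first row in which they differ, and $j$ the first position at which these rows differ. For $|I|\le w_i$ and $I\ne S_i$, the outcomes in $C_A$ and $C_{A'}$ agree for all $J$. For $I=S_i$ and $|J|\le w_j$, they differ exactly when $J=S_j$. Give the coordinates of the first factor probability $X$, and those of the second probability $1-Y$. The pair $(I,J)$ then has probability $X^{|I|-1}(1-X)^{N-|I|}Y^{|J|}(1-Y)^{N-|J|}$. Consequently,
\begin{equation}\label{eq:lead}
h_1(C_A;\bx)-h_1(C_{A'};\bx)=X^{w_i-1}\Bigl(Y^{w_j}\bigl(\pm1+YR_1(Y)\bigr)+XR_2(X,Y)\Bigr)
\end{equation}
for some integer polynomials $R_1$ and $R_2$.

\textbf{Step 3: uniform sampling.} Substitute $H_f$ at every coordinate of the first factor except $1$, and $H_g$ at every coordinate of the second. The resulting code is identically self-dual, of even length at most $38N\le n$. Extend it to length $n$ by taking direct sums with $[2,1]$ repetition codes, and call the result $\widehat C_A$. It is identically self-dual, and it is self-dual for even $q$.

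By Lemma~\ref{lem:sub}, $h_1(\widehat C_A;x)-h_1(\widehat C_{A'};x)$ is~\eqref{eq:lead} with $X=f(x)$ and $Y=1-g(x)$. Divide by $f(x)^{w_i-1}$ and evaluate at the number $\theta$ of Lemma~\ref{lem:gadget}. We get $Y^{w_j}(\pm1+YR_1(Y))$ with $Y\in\ell\Z_\ell\setminus\{0\}$, and this is nonzero.

The codes $\widehat C_A$ therefore give $2^{\binom m2}$ different failure polynomials at coordinate $1$. By~\eqref{eq:F}, each satisfies $\|F\|_1\le3^n$. Lemma~\ref{lem:count}, with $u=1$, $v=0$ and $D=n-1$, shows that they give at most $2^{(1+o(1))pn\log n}$ vectors $(Z_1,\dots,Z_p)$. Since $\binom m2\sim1.25\cdot10^{-15}n^2$, two of these vectors coincide when $p=\lfloor10^{-15}n/\log n\rfloor$.
\end{proof}

Together, the three theorems answer the question from the introduction.

\begin{corollary}
Let $\mu(n)$ be the least $p$ such that the first $p$ moments determine the distribution of $\tau_i(G)$ among all full row rank matrices with $n$ columns over finite fields. Define $\mu_q(n)$ likewise for matrices over $\F_q$. Then
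\[
\mu(n)=(1+o(1))\frac n{\log_2n},\qquad\mu_q(n)=\Theta\Bigl(\frac n{\log n}\Bigr)\quad\text{uniformly in }q.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. Theorems~\ref{thm:large} and~\ref{thm:fixed} give the lower bounds for even $n$. For odd $n$, replace each matrix $G$ with $n-1$ columns by $\operatorname{diag}(G,1)$, which leaves its failure polynomials unchanged.
\end{proof}

\section{Comparisons}\label{sec:comp}

The constructions above are long, but the variance can already fail to separate matrices of dimension $2$, if we do not insist on recovery balance. Over $\F_3$, let $G$ have $10$ columns $e_1$ and $30$ columns each of $e_2$ and $e_1+e_2$. Let $G'$ have $7$ columns $e_1$, $35$ columns $e_2$, and $14$ columns each of $e_1+e_2$ and $e_1-e_2$. Both have length $70$. The failure polynomials of $\tau_1$ are $2y^{40}-y^{70}$ and $y^{35}+2y^{56}-2y^{70}$, and Lemma~\ref{lem:mom} gives Table~\ref{tab}.

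\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c||c|c|c|}
\hline
&$\E[\tau_1]$&$\E[\tau_1^2]$&$\E[\tau_1^3]$&$\PP[\tau_1=1]$&$\PP[\tau_1=2]$&$\PP[\tau_1=3]$\\\hline
$G$&$5/2$&$31/4$&$481/16$&$0.143$&$0.490$&$0.210$\\\hline
$G'$&$5/2$&$31/4$&$499/16$&$0.100$&$0.570$&$0.189$\\\hline
\end{tabular}
\caption{Two retrieval times with the same expectation and variance.}\label{tab}
\end{table}

\begin{remark}
Our theorems concern exact equality, and the distributions in Theorems~\ref{thm:large} and~\ref{thm:fixed} may be very close to each other. We have not determined the leading constant of $\mu_q(n)$ for fixed $q$. We also do not know how many moments are needed for codes with a transitive automorphism group.
\end{remark}

\end{document}
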